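# Bounded, Linear and Infinite Queueing Delay in Scheduling with Heterogeneously Delayed Queue Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mutually interfering wireless links that are scheduled from delayed queue lengths, one of which is $x$ slots old. Narasimha, Kuri and Sunny proposed two policies, $DQIC2$ and $H$, that read each queue at its own delay. In their two-link simulations the queueing delay hardly depends on $x$. We ask when it really stays bounded as $x\to\infty$.

Our main result is a sharp threshold. Take $L$ unit-rate links with equal arrival rates and total load $\rho$. Read all the other queues without delay, and let the stale link win ties. The mean backlog is bounded uniformly in $x$ if $\rho<L/(2L-2)$, and is of order $x$ if $L/(2L-2)<\rho<1$. Under explicit conditions, and with a guard against serving empty queues, both halves extend to unequal links, small delays on the other links and weak fading.

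For two links with delays $1$ and $x$ and possibly different Markov channels, we also show that $H$ stabilizes the interior of its nominal throughput region for all channel laws if and only if $x\le2$. For large $x$ it can be unstable at arbitrarily small load.

## I. Introduction

A wireless scheduler must choose, in each slot, which of several interfering links transmits. The Max-Weight rule [3] picks the link with the largest product of queue length and channel rate. In practice, queue lengths arrive late. The rule remains stabilizing [4], because a delay adds only a bounded error to the weights. That error is proportional to the delay, so the resulting backlog bounds grow with the largest delay in the network.

Ying and Shakkottai [5] and Reddy et al. [2] studied scheduling when channel states are delayed as well. The $R$ policy of [2] reads every queue at the largest delay in the network. Narasimha, Kuri and Sunny [1] instead read each queue as soon as all the transmitters know it, which gives their $H$ policy. To isolate the effect, they also introduced $DQIC2$, which uses the same queue lengths with instantaneous channel states. They simulated two links with delays $1$ and $x$ [1, Table II and Fig. 1]. The queueing delay grew linearly in $x$ under $R$, but appeared to level off under $DQIC2$ and $H$.

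This suggests a question. *If one link's information is made arbitrarily old, at which loads does the queueing delay stay bounded?* The delay expression in [1] is a sum over all sample paths and does not decide this. We know of no other work that does.

Old information is known to cause oscillations in load balancing [7], and there are remedies based on estimating [8] or emulating [6] the undelayed system. The closest phenomenon we know is due to Markakis, Modiano and Tsitsiklis [9]. They found a rate threshold beyond which a heavy-tailed flow ruins the delay of another flow under Max-Weight. Like them, we follow the fluid path that a burst sets off. Our arrivals are bounded, so the policy itself must amplify the burst and keep it alive. We then compare the large-deviation costs of starting and stopping the oscillation, in the manner of Freidlin and Wentzell [10].

### A. Our Contributions

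1. We give an explicit load condition under which $DQIC2$, with the guard of Sec. III, has mean backlog at most of the order of one plus the *second* largest delay (Theorem 1).

2. We prove that the condition is sharp (Theorem 2). This needs absent or weak fading, a second largest delay that is small relative to $x$, and conditions on the links that hold for three or more identical unit-rate links. For $L$ such links the critical load is $L/(2L-2)$ (Corollary 1).

3. On the delay table of [1, Table II], we show that $H$ can have infinite mean backlog strictly inside its nominal region exactly when $x\ge3$ (Theorem 3). The two links use different channel chains, as [1] permits. Hence [1, Theorem 1] does not hold in that generality.

## II. System Model

### A. Network and Interference Model

There are $L\ge2$ links, numbered $0,\dots,L-1$, with complete interference and perfect collisions. Link $l$ receives service $S_l[t]=C_l[t]$ if it alone transmits in slot $t$, and $S_l[t]=0$ otherwise. The channel process is independent of the arrivals.

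### B. Traffic Model and Queue Dynamics

The arrivals $A_l[t]\in[0,A_{max}]$ are independent across links and i.i.d. in time, with means $\lambda_l>0$. The queues are empty for $t\le0$, and
$$Q_l[t+1]=(Q_l[t]+A_l[t]-S_l[t])^+ .$$

### C. Information Model

The state of link $l$ is known to all transmitters after $\tau_l$ slots. This is the quantity $\tau_{l,max}$ of [1]. Link $0$ is *stale*, with $\tau_0=x\ge1$. The links $i\ge1$ are *prompt*, with $\tau_i\le d\le x$.

### D. Performance Metric

Let $\overline Q$ and $\underline Q$ be the upper and lower limits of $N^{-1}\sum_{t<N}\sum_l\mathbb E\,Q_l[t]$. Little's law converts these mean backlogs into mean per-packet delays.

## III. Brief Description of the $DQIC2$ and $H$ Policies

### A. The $DQIC2$ Policy

For this policy we allow any channel process with
$$0<c_l\le C_l[t]\le rc_l .$$
Thus $r=1$ means that there is no fading. The policy schedules a link that maximizes $Q_l[t-\tau_l]\,C_l[t]$, with ties broken arbitrarily. We add a *guard*: a prompt link $i$ takes part in the maximization only if
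$$Q_i[t-\tau_i]\ge c_i(1+r\tau_i).$$
This ensures that $Q_i[t]\ge c_i$. Link $0$ always takes part.

A *unit network* has $C_l\equiv1$, integer arrivals and $d=0$. There the guard only stops an empty prompt link from winning a tie. The smallest-index tie rule of [1] already does this. So in a unit network our results apply to $DQIC2$ exactly as defined in [1], with the stale link numbered first.

### B. The $H$ Policy

Without fading, $H$ also schedules a single link of largest weight, so it coincides with unguarded $DQIC2$ up to ties.

With fading we need $H$ only for two links, with $\tau_0=x$ and $\tau_1=1$. The channels are then independent, stationary, irreducible and aperiodic finite Markov chains. Put
$$\mathbf W=(Q_0[t-x],Q_1[t-1]),\qquad \mathbf c=(C_0[t-x],C_1[t-1]).$$
Each link transmits if its current rate reaches a threshold. Every fixed pair of thresholds has a mean service vector given $\mathbf c$. The policy picks a pair that maximizes the inner product of this vector with $\mathbf W$.

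Let $\eta(\mathbf c)$ be the convex hull of these vectors. The nominal throughput region $\Lambda$ of [1], [2] consists of the nonnegative vectors dominated by $\mathbb E\,\mathbf s(\mathbf c)$ for some choice of $\mathbf s(\mathbf c)\in\eta(\mathbf c)$.

## IV. Delay Performance of the $DQIC2$ Policy

Throughout this section the policy is guarded $DQIC2$. Define
$$\rho_l=\frac{\lambda_l}{c_l},\quad \rho_*=\sum_{i\ge1}\rho_i,\quad \rho=\rho_0+\rho_*,\quad \kappa=\sum_{i\ge1}\frac{c_0^2}{c_i^2},\quad Z[t]=\sum_l\frac{Q_l[t]}{c_l}.$$
Constants may depend on $L$, the $c_l$, the arrival laws and an upper bound for $r$. They never depend on $x$ or $d$.

### A. The Load Threshold

We first record a linear bound that holds at every load below one.

**Proposition 1.** *If $\rho<1$, there are constants $\theta,K_0,K_1>0$ such that $\mathbb E\,e^{\theta Z[t]}\le K_1e^{\theta K_0x}$ for all $t$. In particular, $\overline Q=O(x)$.*

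At lower loads the largest delay drops out of the bound.

**Theorem 1.** *If $\rho<1$ and $r\kappa\rho_0+\rho_*<1$, then $\overline Q=O(1+d)$, uniformly in $x$.*

Both results are proved in Appendix A. The converse is our main result.

**Theorem 2.** *Suppose that $\rho<1$, $\kappa\ge2$, $\Pr[A_0[t]\ge c_0]>0$, and $c_0\lambda_0\le c_i\lambda_i$ for all $i$. If*
$$\kappa\rho_0+\rho_*>1,$$
*then there is $\epsilon>0$ such that $\underline Q\ge\epsilon x$ whenever $r\le1+\epsilon$ and $1+d\le\epsilon x$.*

In a unit network $\kappa=L-1$, which gives the following.

**Corollary 1.** *Consider a unit network with $\lambda_l=\rho/L$ for all $l$, and let*
$$\rho_c=\frac{L}{2L-2}.$$
*As $x\to\infty$, both $\overline Q$ and $\underline Q$ are $O(1)$ if $\rho<\rho_c$, and both are $\Theta(x)$ if $\rho_c<\rho<1$.*

The critical load is $1$ for two links, $3/4$ for three and $2/3$ for four, and it tends to $1/2$. So among these networks, only the two-link one is insensitive to $x$ at all loads.

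*Example 1.* The simulation in [1] has rates $\{1,2\}$ and $\lambda_0=\lambda_1=1/4$, so $r\kappa\rho_0+\rho_*=3/4$. With bounded arrivals and the guard, Theorem 1 confirms the levelling off seen there.

*Example 2.* Two unequal links already show the transition. Take constant rates $c_0=2$ and $c_1=1$, fixed $d$, $2\lambda_0\le\lambda_1$ and $\Pr[A_0[t]\ge2]>0$. The capacity constraint is $\lambda_0/2+\lambda_1<1$, and the transition is at $2\lambda_0+\lambda_1=1$.

*Remark.* Multiplying the stale link's weight by $w>0$ replaces $\kappa$ by $w\kappa$ in the proof of Theorem 1. In a unit network, $w=1/(L-1)$ therefore gives backlog bounded uniformly in $x$ at every load below one.

The threshold has an informal explanation. In the network of Corollary 1, write $\lambda=\rho/L$ and let the stale queue peak at height $h$. When this peak is reported $x$ slots later, every prompt queue is made to grow to $h$. Draining them takes $(L-1)h/(1-(L-1)\lambda)$ slots of exclusive service, during which the stale queue grows at rate $\lambda$. The new peak exceeds $h$ precisely when $\rho>\rho_c$.

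A proof of Theorem 2 must also follow the peaks once they overlap with their own echoes. It must handle $\kappa=2$ as well, where small peaks turn out to be reproduced without growing. We assume the hypotheses of Theorem 2 for the rest of this section.

### B. Dynamics of the Fluid Limit

Take a sequence of networks with $(1+d)/x\to0$ and $r\to1$. In each, fix a sample path and a slot $t_0$ with $Z[t_0]=O(x)$. Put
$$z(t)=\frac{c_0Q_0[t_0+\lfloor xt\rfloor]}{x},\qquad q_i(t)=\frac{c_iQ_i[t_0+\lfloor xt\rfloor]}{x},\qquad y(t)=z(t-1).$$
Suppose that on a compact interval the scaled cumulative arrivals converge uniformly, with slope $\lambda_i$ on prompt link $i$ and slope $\lambda_0+u(t)/c_0$ on link $0$.

Increments are bounded. So along a subsequence these functions, and the scaled numbers of slots given to each link, converge locally uniformly to Lipschitz functions. We call the result a *fluid limit with input $u$*. Statements about derivatives are meant almost everywhere. Define
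$$\beta=c_0\lambda_0,\qquad \sigma=\frac{c_0^2(1-\rho_*)}{\kappa},\qquad M=\max(y,q_1,\dots,q_{L-1}).$$
The hypotheses give $\sigma<\beta<\kappa\sigma$.

**Lemma 1.** *Consider a fluid limit on an interval where $\dot y\le\beta$. Each $M-q_i$ is nonincreasing, and $\dot q_i\ge\beta$ where $q_i<M$. From any time $t_1$ at which all $q_i$ equal $M$, their common value $q$ satisfies*
$$q(t)+\sigma t=\max\Big\{q(t_1)+\sigma t_1,\ \max_{t_1\le s\le t}\big(y(s)+\sigma s\big)\Big\}.\tag{1}$$
*From then on, link $0$ receives the fraction $\kappa(\sigma+\dot q)/c_0^2$ of the slots, and $z$ is the reflection at zero of a path with slope $u+\beta-\kappa(\sigma+\dot q)$.*

The proof is in Appendix B.

For $\kappa\le k\le\kappa+1$, let $\mathcal M_k$ be the deterministic system in which $y(t)=z(t-1)$, $q$ obeys (1), and $z$ is the reflection at zero of a path with slope
$$\beta-k(\sigma+\dot q).\tag{2}$$
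It is solved uniquely, one unit interval at a time. The system $\mathcal M_\kappa$ corresponds to input $u=0$.

Call $p$ a *crest* if $q(p)=y(p)$, $0\le\dot z\le\beta$ on $[p-1,p]$, and the *rise* $D=z(p)-z(p-1)$ is positive.

**Lemma 2.** *There are $T_1$ and $D^*\in(\sigma,\beta)$, independent of $k$, with the following properties. Run $\mathcal M_k$ from a crest $p$ with rise $D$.*

*(a) There is another crest $p'\in(p+1,p+T_1]$, and its rise satisfies*
$$D'\ge\min\Big\{\frac\beta\sigma D,\ (k-1)D,\ \beta,\ D+(\kappa\sigma-\beta)\Big(1-\frac D\beta\Big)\Big\}.$$

*(b) If $D\ge D^*$, then $q>y$ on a subinterval of $(p,p')$ of length greater than $1$.*

The proof is in Appendix C.

### C. Starting and Stopping the Oscillation

Call a slot a *release* if link $0$ is scheduled in it but in none of the preceding $x$ slots.

Given $T$ and $\epsilon_1$, call a slot $t_0\ge Tx$ *calm* if two conditions hold:

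- $Z[t_0]\le(K_0+1)x$, where $K_0$ is the constant of Proposition 1 for $r\le2$.
- On $[t_0-Tx,t_0+Tx]$, each link's cumulative arrivals, counted from the left endpoint, stay within $\epsilon_1x$ of their mean.

**Lemma 3.** *There are an integer $T\ge1$ and $\epsilon_1>0$ such that the following holds when $r\le1+\epsilon_1$ and $1+d\le\epsilon_1x$. Every calm release $t_0$ has $Z[t_0]\ge\rho_0x/2$ and is followed by another release within $Tx$ slots.*

Ending a chain of releases thus requires an event of exponentially small probability in $x$. A chain can be started at an arbitrarily smaller exponential cost.

**Lemma 4.** *For every $a>0$ there are $T'$ and $\epsilon_2>0$ such that the following holds for large $x$, when $r\le1+\epsilon_2$ and $1+d\le\epsilon_2x$. Given any past with $Z\le\epsilon_2x$ on $[t_0-x,t_0]$, a release occurs in $(t_0,t_0+T'x]$ with probability at least $e^{-ax/2}$.*

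We prove these lemmas in Appendix D and deduce Theorem 2 in Appendix E.

## V. Delay Performance of the $H$ Policy

When fading channels are themselves observed late, the dependence on $x$ can be worse than linear.

**Theorem 3.** *Consider $H$ on two links with $\tau_0=x$ and $\tau_1=1$.*

*(a) If $x\le2$, then $\overline Q<\infty$ for all channel chains and all $\boldsymbol\lambda\in\gamma\Lambda$ with $\gamma<1$.*

*(b) For each $x\ge3$ there are two different two-state channel chains, a number $\gamma_x<1$ and arrivals with $\boldsymbol\lambda\in\gamma_x\Lambda$, such that $Q_0[t]$ grows linearly in $t$ with positive probability. One can take $\gamma_x\to0$ as $x\to\infty$.*

The proof is in Appendix F.

*Remark.* The $R$ policy stabilizes these arrival rates [2]. The stability argument for $H$ in [1] assumes that conditioning on $\mathbf W$, in addition to $\mathbf c$, leaves the mean service unchanged. But $Q_1[t-1]$ records whether there was a collision in slot $t-2$, so it depends on $C_0[t-2]$. When $x\ge3$, this state is more recent than the one in $\mathbf c$. In our example, the dependence makes link $1$ transmit just when link $0$ has a usable channel.

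## VI. Conclusion

Reading each queue at its own delay makes the backlog insensitive to the oldest report below an explicit load. Under the hypotheses of Theorem 2, the backlog above that load is linear in the age of the report. Under $H$ with fading it can be infinite.

We have not determined the behavior at the critical load itself. Nor have we located the threshold for $1<\kappa<2$, for a stale link with $c_0\lambda_0>\min_i c_i\lambda_i$, for strong fading, or for unguarded $DQIC2$ with $d\ge1$.

## References

[1] S. Narasimha, J. Kuri and A. Sunny, "Throughput optimal and fast near-optimal scheduling with heterogeneously delayed network-state information (extended version)," arXiv:1504.06387.

[2] A. A. Reddy, S. Banerjee, A. Gopalan, S. Shakkottai and L. Ying, "On distributed scheduling with heterogeneously delayed network-state information," *Queueing Systems*, vol. 72, 2012.

[3] L. Tassiulas and A. Ephremides, "Dynamic server allocation to parallel queues with randomly varying connectivity," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

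[4] A. Eryilmaz, R. Srikant and J. R. Perkins, "Stable scheduling policies for fading wireless channels," *IEEE/ACM Trans. Netw.*, vol. 13, 2005.

[5] L. Ying and S. Shakkottai, "On throughput optimality with delayed network-state information," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[6] B. Liu and E. Modiano, "Universal policy tracking: Scheduling for wireless networks with delayed state observation," arXiv:2209.13812.

[7] M. Mitzenmacher, "How useful is old information?" *IEEE Trans. Parallel Distrib. Syst.*, vol. 11, 2000.

[8] R. Atar and D. Lipshutz, "Heavy traffic limits for join-the-shortest-estimated-queue policy using delayed information," *Math. Oper. Res.*, vol. 46, 2021.

[9] M. G. Markakis, E. Modiano and J. N. Tsitsiklis, "Delay stability regions of the Max-Weight policy under heavy-tailed traffic," arXiv:1207.5746.

[10] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, Springer, 1984.

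[11] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

## Appendix A. Proofs of Proposition 1 and Theorem 1

For $0<b\le1$ put
$$Y[t]=\frac{Q_0[t]}{c_0}+b\sum_{i\ge1}\frac{Q_i[t]}{c_i},\qquad \xi[t]=\frac{A_0[t]}{c_0}+b\sum_{i\ge1}\frac{A_i[t]}{c_i}-b .$$
Call slot $t$ *exceptional* if link $0$ is scheduled and $Q_0[t+1]=0$. In any other slot the scheduled link $l$ sends at least $c_l$, by the guard if $l\ge1$. So in such a slot $Y[t+1]\le Y[t]+\xi[t]$.

When link $0$ is scheduled, each prompt link either fails the guard or has $c_iQ_i[t-\tau_i]\le rc_0Q_0[t-x]$. Also $Q_i[t+1]\le Q_i[t-\tau_i]+(1+d)A_{max}$. Hence in an exceptional slot, for a constant $K$,
$$Y[t+1]\le br\kappa\,\frac{Q_0[t-x]}{c_0}+K(1+d).\tag{3}$$

If $b>\rho_0/(1-\rho_*)$, then $\mathbb E\,\xi<0$, and we fix $\theta>0$ with $\varphi=\mathbb E\,e^{\theta\xi}<1$. Write $m_t=\mathbb E\,e^{\theta Y[t]}$, and note that $\xi[t]$ is independent of $Y[t]$.

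For Proposition 1 take $b=1$, so that $Y=Z$. In an exceptional slot $Q_0[t-x]\le rc_0(x+1)$, so the right side of (3) is at most $K_0x$ for a constant $K_0$. Therefore $m_{t+1}\le\varphi m_t+e^{\theta K_0x}$, which gives $m_t\le e^{\theta K_0x}/(1-\varphi)$.

For Theorem 1, the hypotheses allow a choice of $b>\rho_0/(1-\rho_*)$ with $b\le 1$ and $g=br\kappa<1$. By (3) and Jensen's inequality,
$$m_{t+1}\le\varphi m_t+e^{\theta K(1+d)}\,m_{t-x}^{\,g}.$$
Induction on $t$ gives
$$m_t\le\Big(\frac{e^{\theta K(1+d)}}{1-\varphi}\Big)^{1/(1-g)}.$$
Thus $\mathbb E\,Y[t]\le\theta^{-1}\ln m_t=O(1+d)$. ∎

## Appendix B. Proof of Lemma 1

Let $\phi_l$ be the limiting fraction of slots given to link $l$, so that $\sum_l\phi_l=1$.

A scheduled prompt link sends between $c_i$ and $rc_i$, so $\dot q_i=c_i^2(\rho_i-\phi_i)$. Link $0$ leaves service unused only when it empties. So $z$ is the reflection at zero of a path with slope $u+\beta-c_0^2\phi_0$.

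The prompt delays and the guard levels are $o(x)$, and $r\to1$. The scheduling rule therefore gives $\phi_i=0$ where $q_i<M$, and $\phi_0=0$ where $y<M$.

We claim that $\dot M\le\beta$. Where $M=y$, we have $\dot M=\dot y\le\beta$. Where $M>y$, we have $\sum_{i\ge1}\phi_i=1>\rho_*$, so some $\phi_j>\rho_j$. Then $q_j=M$ and $\dot M=\dot q_j<0$.

Where $q_i<M$, it follows that $\dot q_i=c_i\lambda_i\ge\beta\ge\dot M$. Hence $M-q_i$ is nonincreasing.

Once all $q_i$ equal $q=M$, summing $\phi_i=\rho_i-\dot q/c_i^2$ over the prompt links gives
$$c_0^2\phi_0=\kappa(\sigma+\dot q).$$
So $q(t)+\sigma t$ is nondecreasing, dominates $y(t)+\sigma t$, and is locally constant where $q>y$. These properties give (1). ∎

## Appendix C. Proof of Lemma 2

Take $p=0$. Put $h=z(0)\ge D$ and $\delta=k\sigma-\beta\ge\kappa\sigma-\beta>0$. The slope (2) equals $-\delta-k\dot q$ and never exceeds $\beta$.

On $[0,1]$ the function $y$ is nondecreasing, so $q=y$ there and
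$$z(s)=\big(h-\delta s-k(y(s)-y(0))\big)^+,\qquad y(s)-y(0)\ge\big(D-\beta(1-s)\big)^+ .\tag{4}$$
In particular $q(1)=h$. On $[1,2]$, the function $y$ falls with slope at most $-\delta$ until it reaches zero, and then stays at zero.

**(a)** Let $p'$ be the first $t>1$ at which either $q(t)=0$, or $t\ge2$ and $q(t)=y(t)$. On $(1,p')$ we have $\dot q=-\sigma$ where $q>y$, and $\dot q=\dot y\le-\delta$ where $q=y$. Thus $p'$ is finite, and on $(1,p')$
$$\dot z=k|\dot q|-\delta\ge g|\dot q|>0,\qquad g=k-\frac{\delta}{\min(\sigma,\delta)}=\min\Big(\frac\beta\sigma,\,k-1\Big).\tag{5}$$

*Case 1: $p'\le2$ and $q(p')=0$.* Then $z(p'-1)=y(p')=0$. By (4), $z$ vanishes on $[p'-1,1]$. By (5), $p'$ is a crest with $D'\ge gh\ge gD$.

*Case 2: $p'\ge2$ and $q(2)>0$.* Here $q(p')=y(p')$, and $z$ increases on $[1,p']\supseteq[p'-1,p']$. So $p'$ is a crest.

On $[2,p']$ the gap $q-y$ closes at a rate between $\sigma$ and $\sigma+\beta$. Its initial value is at most $h-z(1)\le\delta+k\beta\le2k\beta$. So in both cases
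$$p'\le T_1:=2+2(\kappa+1)\beta/\sigma .$$

On $[2,p']$ the function $z$ has the maximal slope $\beta$, so $z(t)-z(t-1)$ is nondecreasing there. Hence
$$D'\ge z(2)-z(1)=k\big(h-q(2)\big)-\delta .$$
By (1), $q(2)=z(1-w)-\sigma w$ for some $w\in[0,1]$. Since $q(2)>0$, we have $z(1-w)>0$, and (4) gives
$$h-q(2)\ge\delta+(\sigma-\delta)w+k(D-\beta w)^+ .$$
If $\delta\ge\sigma$, the right side is at least $\sigma$, so $D'\ge\beta$. If $\delta<\sigma$, the right side is smallest at $w=D/\beta$. Using $k(\sigma-\delta)=\beta-(k-1)\delta$, we obtain
$$D'\ge D+(k-1)\,\delta\,(1-D/\beta).$$
Since $k\ge2$, this proves (a).

**(b)** Choose $D^*\in(\sigma,\beta)$ with
$$2\Big(1-\frac{D^*}\beta\Big)<\frac{D^*-\sigma}{\beta+\sigma}.$$
Let $D\ge D^*$ and $s_0=2(1-D/\beta)$, so that $s_0<1$.

For $s_0<s\le1$, (4) gives $k(y(s)-y(0))\ge k\beta s/2>\sigma s$. Also $h>\sigma s$. Therefore
$$y(1+s)=z(s)<h-\sigma s\le q(1+s).$$
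We are in Case 2, since $q\ge h-\sigma>0$ on $[1,2]$. Moreover $h-z(1)\ge\min(h,kD)\ge D$, so $q(2)-y(2)\ge D-\sigma$. It follows that $p'\ge2+(D-\sigma)/(\beta+\sigma)$.

So $q>y$ on $(1+s_0,p')$, and this interval is longer than $1$ by the choice of $D^*$. ∎

## Appendix D. Proofs of Lemmas 3 and 4

Both proofs use the following observation.

$(\ast)$ *Suppose that a fluid limit has all $q_i=M$ and follows $\mathcal M_k$ on $[p,p+T_1+1]$, where $p$ is a crest with $D\ge D^*$. Then the approximating sample paths eventually have a release at a scaled time in $(p,p+T_1+1]$.*

Indeed, Lemma 2(b) gives a compact subinterval of $(p,p')$, longer than $1$, on which $q-y$ is bounded away from zero. Eventually link $0$ is not scheduled anywhere in this interval. On $[p',p'+1]$ we have $\dot q\ge0$, so by Lemma 1 link $0$ is scheduled again.

### Proof of Lemma 3

The bound on $Z[t_0]$ holds for small $\epsilon_1$, because the last $x$ slots of arrivals to link $0$ are still queued.

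Put $K=(K_0+1)\max_ic_i^2$, and fix an integer $T>1+\max(T_1,K/\beta)$. Suppose that no $\epsilon_1$ works. Then a sequence of counterexamples with $\epsilon_1\to0$ has a fluid limit on $[-T,T]$ with $u=0$ and $q_i(0)\le K$.

In this limit $\dot z\le\beta$, so Lemma 1 applies on $[1-T,T]$. Each $q_i$ meets $M$ in $[1-T,0]$, since otherwise $q_i(0)\ge\beta(T-1)>K$. Hence all $q_i(0)=M(0)$.

Because $t_0$ is a release, $M(0)=y(0)$ and $\dot z=\beta$ on $[-1,0]$. So $0$ is a crest with $D=\beta$, and the limit follows $\mathcal M_\kappa$ from there. By $(\ast)$, the counterexamples eventually have another release within $Tx$ slots, a contradiction. ∎

### Proof of Lemma 4

Let $I$ be the Cramér rate function of $A_0[t]$. We use the lower bound in Mogulskii's theorem [11, Theorem 5.1.2]. It states that for every absolutely continuous $\psi$ with $\psi(0)=0$, and every $\epsilon_2>0$,
$$\liminf_{x\to\infty}\frac1x\ln\Pr\Big[\sup_{t\le T'}\Big|\frac1x\sum_{0\le s<xt}A_0[s]-\psi(t)\Big|<\epsilon_2\Big]\ge-\int_0^{T'}I(\dot\psi)\,dt .\tag{6}$$
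Since $\Pr[A_0[t]\ge c_0]>0$ and $\lambda_0<c_0$, the function $I$ is finite on $[\lambda_0,c_0]$. For the same reasons $A_0[t]$ has positive variance, so $I(\lambda_0+v)=O(v^2)$ as $v\to0$.

Fix a small $\alpha>0$. We construct a fluid path that starts from $z=q=0$ on $[-1,0]$.

*Step 1: creating a small crest.* On $[0,\alpha]$ use the input $u=\kappa\sigma$. Then $q=0$ and $\dot z=\beta$, so $\alpha$ is a crest with rise $\alpha\beta$.

The arrival rate of link $0$ in this step is $c_0(1-\rho_*+\rho_0)$. It is below $c_0$, because $c_i\lambda_i\ge c_0\lambda_0$ implies $\rho_*\ge\kappa\rho_0$. So this step contributes $O(\alpha)$ to the integral in (6).

*Step 2: amplifying it.* After time $\alpha$, follow the solution of $\mathcal M_{\kappa+\alpha}$. By Lemma 1 and (2), this corresponds to the input
$$u=-\alpha(\sigma+\dot q).$$
This is a fixed function of time with $|u|\le\alpha(\sigma+\beta)$.

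For small $\alpha$, Lemma 2(a) and $\kappa\ge2$ give $D'\ge(1+\alpha)D$ whenever $D\le D^*$. So a crest with $D\ge D^*$ is reached by time $O(\alpha^{-1}\ln(1/\alpha))$. Let $T'$ be the time of this crest plus $T_1+1$.

With $\dot\psi=\lambda_0+u/c_0$, the integral in (6) is
$$O(\alpha+\alpha^2T')=O\big(\alpha\ln(1/\alpha)\big).$$
Fix $\alpha$ so that this is less than $a/3$.

*Step 3: returning to the network.* Every fluid limit with zero history and input $u$ equals the constructed path. To see this, apply Lemma 1 on successive unit intervals. On each of them $y$ is already determined and has $\dot y\le\beta$.

Now use $(\ast)$ and the compactness argument from the proof of Lemma 3. They give $\epsilon_2>0$ such that, under the hypotheses of Lemma 4, a release occurs in $(t_0,t_0+T'x]$ whenever all scaled cumulative arrivals stay within $\epsilon_2$ of their target paths.

For the prompt links this event has probability tending to one. For link $0$ its probability is bounded below by (6). These events are independent of each other and of the past, and the lemma follows. ∎

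## Appendix E. Proof of Theorem 2

Take $T$ and $\epsilon_1$ from Lemma 3. By Proposition 1 and Hoeffding's inequality, there is $a>0$ such that, for large $x$, each slot $t\ge Tx$ fails to be calm with probability at most $e^{-ax}$.

Apply Lemma 4 with this $a$, and put $\epsilon_3=\min(\epsilon_2,\rho_0/4)$. Call $t$ *quiet* if $Z\le\epsilon_3x$ throughout $[t-Tx,t]$. Call a quiet slot a *spark* if a release follows it within $T'x$ slots.

Let $t$ be a spark and let $t'>t+T'x$ be quiet. The last release $s\le t'$ satisfies $s>t$. If $s$ were calm, Lemma 3 would give $s>t'-Tx$ and $Z[s]\ge\rho_0x/2$, contradicting the quietness of $t'$. So $(t,t']$ contains a slot that is not calm.

Among the first $N$ slots we therefore have
$$\#\{\text{sparks}\}\le(T'x+1)\big(1+\#\{\text{slots that are not calm}\}\big).$$
By Lemma 4, the expected number of sparks is at least $e^{-ax/2}$ times the expected number of quiet slots. So the expected fraction of quiet slots has upper limit at most $(T'x+1)e^{-ax/2}$. This is below $1/2$ for large $x$.

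For $r\le2$, $Z$ falls by at most $2$ per slot. So if $t$ is not quiet, the sum of $Z$ over $[t-Tx,t+x]$ is at least $\epsilon_3^2x^2/8$. Averaging over $t$ gives
$$\liminf_{N\to\infty}\frac1N\sum_{t<N}\mathbb E\,Z[t]\ge\frac{\epsilon_3^2\,x}{16(T+2)}.$$
The theorem follows for small $\epsilon$, since the condition $1+d\le\epsilon x$ also forces $x$ to be large. ∎

## Appendix F. Proof of Theorem 3

### Part (a)

The weights $\mathbf W$ are determined by the slots up to $t-2$. For $x\le2$, the Markov property then shows that the law of the current channels given $(\mathbf W,\mathbf c)$ depends only on $\mathbf c$.

Choose $\mathbf s(\mathbf c)\in\eta(\mathbf c)$ with mean at least $\boldsymbol\lambda/\gamma$. The definition of $H$ gives
$$\mathbb E[\mathbf W\cdot\mathbf S[t]]\ge\mathbb E[\mathbf W\cdot\mathbf s(\mathbf c)].$$
By mixing of the channel chains, there are $n$ and $\epsilon>0$ with $\mathbb E[\mathbf s(\mathbf c)\mid\mathbf Q[t-n]]\ge(1+\epsilon)\boldsymbol\lambda$. The vectors $\mathbf W$, $\mathbf Q[t]$ and $\mathbf Q[t-n]$ differ by $O(n)$. Hence
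$$\mathbb E\|\mathbf Q[t+1]\|^2-\mathbb E\|\mathbf Q[t]\|^2\le O(n)-2\epsilon\,\mathbb E[\boldsymbol\lambda\cdot\mathbf Q[t]].$$
Summing over $t$ proves (a).

### Part (b)

*Step 1: the network.* Fix an integer $m\ge3$ and numbers $\mu\in(0,1/2]$ and $\ell>0$.

- Link $1$ receives one packet per slot. Its rates are i.i.d., equal to $m$ with probability $1-\epsilon$ and to $0$ otherwise.
- Link $0$ has Bernoulli arrivals of mean $\ell\epsilon^2$. Its rate moves from $0$ to $1$ with probability $\epsilon^2$, and from $1$ to $0$ with probability $\mu$.

A link is ON when its rate is positive. Estimates in $\epsilon$ refer to $\epsilon\to0$ with $x,m,\mu,\ell$ fixed. Put
$$G=\sum_{j=0}^{x-1}(1-\mu)^j,\qquad G'=\sum_{j\ge x}(1-\mu)^j,$$
$$\nu=\Pr\big[C_0[t]=1\mid C_0[t-x]=0\big]=(G+o(1))\epsilon^2 .$$

Let link $0$ transmit whenever it is ON. Let link $1$ transmit, if it is ON, in a randomly chosen fraction $f$ of the slots with $C_0[t-x]=0$. This shows that
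$$\Big(\big((1-f)G+G'+o(1)\big)\epsilon^2,\ \ fm+o(1)\Big)\in\Lambda .\tag{7}$$

*Step 2: the decisions of $H$.* Transmitting while OFF gains nothing. So $H$ chooses among letting link $0$, link $1$, or both transmit when ON. Given $C_0[t-x]=0$, these three choices have the values
$$W_0\nu,\qquad W_1m(1-\epsilon),\qquad W_0\nu\epsilon+W_1m(1-\epsilon)(1-\nu).$$
Given $C_0[t-x]=1$, the same formulas hold with $\nu$ replaced by $(1-\mu)^x+o(1)$. Define
$$\omega=\frac{\nu}{m(1-\nu)}=\Theta(\epsilon^2),\qquad X[t]=Q_1[t-1]-\omega Q_0[t-x].$$
We choose $\epsilon$ so that $\omega$ is irrational. Then $X=0$ only if both weights vanish.

Suppose that $W_0>0$ and $|X|\le\omega W_0/2$. For small $\epsilon$, comparing the three values shows that $H$ acts as follows.

$(\dagger)$ *Link $0$ transmits when it is ON. Link $1$ transmits exactly when it is ON, $C_0[t-x]=0$ and $X[t]>0$.*

Start from empty queues. For any $n$, there is positive probability that $C_0=0$ on $[-x,n)$ and that $A_0=1$ and $C_1=m$ on $[0,n)$. Then $Q_0[n]=n$. Since $\nu<\epsilon$, the same comparison shows that during this time link $1$ is served when $X>0$ and is not served when $X<0$. So $|X|\le2m$ throughout.

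From this state we run an *auxiliary system*, which always uses $(\dagger)$ and omits $(\cdot)^+$ from the queue update.

*Step 3: the process $X$ in the auxiliary system.* Let $\chi[t]$ indicate a success on link $1$. Then
$$X[t+1]=X[t]+1-m\chi[t-1]-\omega\big(Q_0[t+1-x]-Q_0[t-x]\big).\tag{8}$$
Call $t$ *regular* if $C_1[t-1]=m$ and
$$C_0[t-1]=C_0[t-1-x]=C_0[t-x]=A_0[t-x]=0 .$$
Regularity does not depend on the queues, and irregular slots have frequency $O(\epsilon)$.

Let $V[n]=0$ and $V[t+1]=(V[t]+\zeta[t])^+$, where $\zeta=-1$ in regular slots and $\zeta=2$ otherwise. From (8), $X[t+1]\le\max(X[t]+\zeta[t],4)$, and $X[t+1]<X[t]$ only if $X[t-1]>0$. Hence
$$-2m\le X\le2m+V .$$
Almost surely $V[t]=o(t)$. Also, the number of slots with $V>0$ is at most three times the number of irregular slots.

In regular slots, $U=\lceil X\rceil$ obeys $U[t+1]=U[t]+1-m\mathbf 1\{U[t-1]\ge1\}$. From bounded initial values, this recursion crosses from $0$ to $1$ within a bounded time. It then repeats the cycle
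$$0,\ 1,\ 2,\ 3-m,\ 4-2m,\ 5-2m,\ \dots,\ -1$$
of length $2m$. So all but a fraction $O(\epsilon)$ of the windows of $2m$ slots contain exactly one full cycle.

Consequently, the event $X\le-(j-1)^+$ has upper frequency at most $s_j+O(\epsilon)$, where
$$s_0=s_1=1-\frac1m,\qquad s_j=1-\frac3{2m}\ \ (2\le j\le2m),\qquad s_j=0\ \ (j>2m).$$

*Step 4: the service of link $0$.* Suppose that an ON period of link $0$ starts in slot $t$ and includes slot $t+j$, where $j<x$. Link $1$ has no success during this period.

If link $0$ had no arrival and no ON slot in $[t-x,t-1]$, then (8) gives $X[t+j]=X[t+1]+j-1$ for $j\ge1$. So link $0$ can succeed in slot $t+j$ only if $C_1[t+j]=0$ or one of the following holds:

- It had an arrival or an ON slot in $[t-x,t-1]$.
- $X[t+\min(j,1)]\le-(j-1)^+$.

Both listed events are determined before slot $t$, and together they have upper frequency at most $s_j+O(\epsilon)$. Given the past, an ON period starts in slot $t$ and reaches slot $t+j$ with probability at most $\epsilon^2(1-\mu)^j$. The ON slots with $j\ge x$ have frequency at most $\epsilon^2G'$.

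By the strong law for martingales with bounded increments, the long-run service rate of link $0$ is at most $(J+O(\epsilon))\epsilon^2$, where
$$J=\sum_{j=0}^{x-1}s_j(1-\mu)^j+G' .$$

*Step 5: instability.* Let $\ell>J$ and fix a small $\epsilon$. The estimates above are uniform in $n$. Indeed, the frequencies are controlled by counts that do not depend on the queues, and Azuma's inequality applies to the martingales.

So there are $b,K>0$, independent of $n$, such that with probability at least $1/2$,
$$Q_0[n+t]\ge n+bt-K\quad\text{and}\quad|X[n+t]|\le K+\omega bt/4\qquad\text{for all }t\ge0 .$$
For large $n$, these inequalities keep $|X|\le\omega W_0/2$ and keep both queues away from zero. On this event the auxiliary system coincides with the system under $H$ forever, and $Q_0$ grows linearly.

*Step 6: the load.* If $x\ge3$, the sum defining $J$ includes the term $j=2$. So
$$J<(1-1/m)G+G' .$$
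Choose $\ell$ strictly between these two numbers. Taking $f$ slightly above $1/m$ in (7) shows that, for small $\epsilon$, $\boldsymbol\lambda=(\ell\epsilon^2,1)$ lies in $\gamma_x\Lambda$ for some $\gamma_x<1$.

Finally, given $m$, take $\mu=m^{-2}$ and let $x$ be so large that $G'\le1$. Then $J\le2m+2$, so we may take $\ell=3m$. Since $G+G'=m^2$, taking $f=1/2$ in (7) gives $\boldsymbol\lambda\in(7/m)\Lambda$ for small $\epsilon$. As $m$ is arbitrary, we can make $\gamma_x\to0$. ∎
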